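# The trade-off between primal and dual gradient calls in deterministic methods for saddle-point problems with a smooth primal function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth strongly convex–strongly concave saddle-point problems in which the dual variable has dimension $m$ and the primal dimension is unrestricted. The primal (max) function and the slices in $x$ have condition number $O(\kappa_x)$, and the slices in $y$ have condition number $O(\kappa_y)$. For deterministic methods and $\sqrt{\kappa_x}\le m\le\sqrt{\kappa_y}$ we determine, up to logarithmic factors, which pairs $(N_x,N_y)$ of primal and dual gradient counts suffice. They are those with
$$N_x\ge\sqrt{\kappa_x},\qquad N_y\ge m,\qquad N_x(N_x+N_y)\ge m\kappa_x .$$
So the two counts cannot be minimized together. The proof consists of a lower bound, obtained from a resisting oracle that withstands many more than $m$ queries, and a new method that attains the curve $N_xN_y\approx m\kappa_x$.

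**Keywords:** saddle-point problem, lower complexity bound, complexity separation, center-of-gravity method.

## 1. Introduction

Nesterov's accelerated method minimizes a function with condition number $\kappa$ using $\tilde O(\sqrt\kappa)$ gradients [1]. Suppose the objective is itself a maximum:
$$f(x)=r(x)+g(x)\to\min_x,\qquad g(x)=\max_y\{F(x,y)-h(y)\}.\tag{1}$$
Then each gradient requires an inner maximization. Evaluations of $\nabla_xF$ and of $\nabla_yF$ become two different resources.

Alkousa, Dvinskikh, Stonyakin, Gasnikov and Kovalev [2] analyzed this nested scheme for nonlinear $F$. Their primal count is the accelerated one, and their dual count is its product with the cost of an inner solve. They leave open whether the two counts are optimal jointly. They also observe that center-of-gravity methods become competitive when the dimension of $y$ is small.

Optimal bounds for several oracle models have since been found, both for bilinear [3, 4] and for nonlinear coupling [5]. These results place no limit on the dimension of $y$. For a given dimension $m$, nested cutting-plane schemes were developed in [6], and Fomin and Gasnikov [7] recently obtained $\tilde O(m+\sqrt{m\kappa_x})$ primal and $\tilde O(m)$ dual calls. The lower bounds quoted in [7] for this setting, $\sqrt{\kappa_x}$ and $m$, concern each block separately. They allow for a method that attains both.

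We show that no such deterministic method exists when $\sqrt{\kappa_x}\le m\le\sqrt{\kappa_y}$, and we find the whole trade-off in this range up to logarithms. Problems are classified by the actual smoothness of $g$, which is what governs the outer loop of [2].

- With $s\sqrt{\kappa_x}$ primal calls and $1\le s\ll\sqrt m$, the optimal number of dual calls is $m\sqrt{\kappa_x}/s$.
- At $s\approx\sqrt m$ this number drops abruptly from $\sqrt{m\kappa_x}$ to $m$.

Several ingredients are borrowed. The lower bound uses the resisting oracle of Nemirovski and Yudin [8] and smoothing by infimal convolution, as in [9]. It also uses a distance term that confines queries near a known subspace, which resembles the wall function of [10]. The method combines quadratic averaging [1, 11] with cutting planes on a level set, as does [7]. It reuses one expensive gradient for many cheap steps, as accelerated variance reduction does [12].

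Section 2 fixes the model, and Section 3 states the known and the new bounds. Section 4 gives the constructions and derives the results from four lemmas, which are proved in the Appendix.

## 2. Problem statement

Let $x\in\mathbb R^d$ and $y\in\mathbb R^m$, with Euclidean norms. We take the composites in (1) to be known quadratics:
$$\min_x\max_y\Big\{S(x,y):=\frac{\mu_x}2\|x\|^2+F(x,y)-\frac{\mu_y}2\|y\|^2\Big\}.\tag{2}$$
Let $(x_*,y_*)$ be the saddle point and let $y^*(x)$ be the maximizer of $S(x,\cdot)$. We make three assumptions.

**(A1)** $F$ is convex–concave and continuously differentiable. The gradient $\nabla_xF$ is $L$-Lipschitz in $x$, and $\nabla_yF$ is $L_{yy}$-Lipschitz in $y$. Each is Lipschitz in the other variable with constant $L_{xy}\le\sqrt{LL_{yy}}$.

**(A2)** The gradient of $g$ is $L$-Lipschitz.

**(A3)** $\mu_x\|x_*\|^2+\mu_y\|y_*\|^2\le R^2$.

Put $\kappa_x=L/\mu_x\ge1$ and $\kappa_y=L_{yy}/\mu_y\ge1$. By [2, Lemma 2], any convex–concave $F$ with block constants $L_{xx},L_{xy},L_{yy}$ satisfies (A1) and (A2) with $L=L_{xx}+2L_{xy}^2/\mu_y$. The least admissible $L$ can be much smaller.

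A *primal query* returns $\nabla_xF(x,y)$. A *dual query* returns $F(x,y)$ and $\nabla_yF(x,y)$. A method knows all the parameters and chooses its queries as arbitrary deterministic functions of the earlier answers. Other computations, including centers of gravity, are free, as in [7, 8].

An *$\varepsilon$-solution*, for $0<\varepsilon<1$, is a pair $(\hat x,\hat y)$ with
$$\mu_x\|\hat x-x_*\|^2+\mu_y\|\hat y-y_*\|^2\le\varepsilon R^2 .$$
A pair of positive integers $(N_x,N_y)$ is *attainable* if some method finds an $\varepsilon$-solution of every problem satisfying (A1)–(A3), for the given $m$ and every $d$, with at most $N_x$ primal and $N_y$ dual queries. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\ln(2m\kappa_x\kappa_y/\varepsilon)$.

## 3. Main results

The following bounds are known.

1) The nested accelerated scheme [2] gives $N_x=\tilde O(\sqrt{\kappa_x})$ and $N_y=\tilde O(\sqrt{\kappa_x\kappa_y})$. Remark 1 below confirms this under (A1)–(A3).

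2) With cutting planes as the inner solver [6], the dual count becomes $\tilde O(m\sqrt{\kappa_x})$.

3) Consider a function on a product of compact convex sets that is smooth and strongly convex in $x$, with condition number $\kappa$, and concave and Lipschitz in $y\in\mathbb R^m$. By [7, Theorem 1], a prescribed duality gap is reached with $m+\sqrt{m\kappa}$ primal and $m$ dual queries, up to factors logarithmic in the gap and the problem constants. Applied to (2) on the balls given by (A3), this yields $N_x=\tilde O(m+\sqrt{m\kappa_x})$ and $N_y=\tilde O(m)$.

4) For $\varepsilon$ below an absolute constant $\varepsilon_0\le1/4$, attainable pairs satisfy $N_x=\Omega(\sqrt{\kappa_x})$ and $N_y=\Omega(\min\{m,\sqrt{\kappa_y}\})$. These are the classical bounds [1, 8] for a quadratic in one block. The values returned by dual queries do not affect the first bound, because each new direction of the hard quadratic can be taken orthogonal to all earlier query points.

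Our results are as follows.

**i) Theorem 1 (lower bound).** *There is an absolute constant $c>0$ such that, for $m\ge2$ and $\varepsilon\le1/4$, every attainable pair satisfies*
$$N_x+N_y\ \ge\ c\,\min\Big\{\sqrt{\kappa_x\kappa_y},\ \ \frac{m\kappa_x}{N_x\ln^3m},\ \ \frac{m^2}{\ln^4m}\Big\}.\tag{3}$$

**ii) Theorem 2 (upper bound).** *Let $\lambda=\ln(2\kappa_x\kappa_y/\varepsilon)$. For every $m$ and every $N\in[\sqrt{\kappa_x},\kappa_x]$, Algorithm 2 finds an $\varepsilon$-solution with*
$$N_x=O(N\lambda),\qquad N_y=O\Big(N\lambda+\frac{m\kappa_x}{N}\lambda^2\Big).$$

**iii) Corollary.** *Let $\varepsilon\le\varepsilon_0$ and $m\ge\max\{2,\sqrt{\kappa_x}\}$.*

*(a) If $m\le\sqrt{\kappa_y}$, then up to logarithmic factors the attainable pairs are exactly those with*
$$N_x\ge\sqrt{\kappa_x},\qquad N_y\ge m,\qquad N_x(N_x+N_y)\ge m\kappa_x.\tag{4}$$

*(b) Let $\kappa_y$ be arbitrary and $\sqrt{\kappa_x}\le N\le\min\{\kappa_x,\sqrt{m\kappa_x}\}$. Among deterministic methods with $\tilde O(N)$ primal queries, the least total number of queries is*
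$$\tilde\Theta\big(\min\{\sqrt{\kappa_x\kappa_y},\ m\kappa_x/N\}\big).$$

For example, let $\kappa_x=\kappa_y=\kappa$ and $m=\sqrt\kappa$. Up to logarithms the picture is as follows.

| $N_x$ | least possible $N_y$ | attained by |
|---|---|---|
| $\kappa^{1/2}$ | $\kappa$ | nested schemes [2, 6] |
| $\kappa^{a}$ with $\frac12<a<\frac34$ | $\kappa^{3/2-a}$ | Theorem 2 |
| $\kappa^{3/4}$ or more | $\kappa^{1/2}$ | [7] |

Part (b) with $N=\sqrt{\kappa_x}$ answers the question of [2] for our class when $m\ge\sqrt{\kappa_x}$. A deterministic method with the optimal primal count must pay the full product $\sqrt{\kappa_x}\min\{\sqrt{\kappa_y},m\}$, up to logarithms.

The trade-off is a nonlinear effect. If $F$ is quadratic, $O(m)$ queries reveal the map $y^*(\cdot)$, and $\tilde O(\sqrt{\kappa_x})$ further primal queries solve the problem.

Theorem 1 also holds for any larger class, such as the one defined without (A2). It makes no claim about the smaller class in which $L_{xx}+2L_{xy}^2/\mu_y$ itself is at most $L$.

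## 4. Auxiliary statements and the scheme of the proofs

### 4.1. The lower bound

Fix a method with $N=N_x$ and $T=N_x+N_y$ for which (3) fails. We add dummy dual queries so that it makes exactly $T$ queries. We also make it respect its budgets on every sequence of answers. Put
$$\ell=6\ln m,\quad \eta=2\sqrt{\ell/m},\quad \alpha=2\eta,\quad b=\lceil 8T/m\rceil,$$
$$k=\lceil T/N\rceil,\quad \Lambda=8k,\quad n=3N,\quad d=2n+T+1 .$$
If $c$ is small, the failure of (3) gives
$$1000\,\ell^2\sqrt T\le m .\tag{5}$$
Rescaling $x$, $y$ and $S$, we may assume that $L=1$, $L_{yy}=\Lambda$ and $R^2=\frac54D$, where $D=\kappa_x/(8n)$. Thus $\mu_x=1/\kappa_x$ and $\mu_y=\Lambda/\kappa_y$.

Split the queries $(x_t,y_t)$ into *stages*. A stage ends with a primal query, with its $k$-th query, or with query $T$, whichever comes first. There are at most $N+T/k+1\le n$ stages. If $t$ is the $j$-th query of stage $i(t)$, set
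$$a_{it}=\begin{cases}2,& i<i(t),\\ 1+(j-1)/k,& i=i(t),\\ 0,& i>i(t).\end{cases}$$

The hard function is built from orthonormal vectors $e_1,\dots,e_{2n}\in\mathbb R^d$, affine functions $A_1,\dots,A_T$ on $\mathbb R^m$, and a polytope $Z_T\subset\mathbb R_+^T$ containing $0$:
$$F(x,y)=\min_{z\in Z_T,\ \beta\ge0}\ \max_{w\in\mathbb R^m}\Psi,\qquad \Psi=\frac12\sum_{i=1}^{2n}\nu_i^2-\beta-\sum_{t=1}^Tz_tA_t(w)-\frac\Lambda2\|w-y\|^2,\tag{6}$$
$$\nu_i=\Big(2\beta+\sum_ta_{it}z_t-\langle e_i,x\rangle\Big)_+ .$$

The idea is as follows. Real progress comes from a large $\beta$, which requires moving along all the $e_i$. At query $t$ we add a function $A_t$ that makes $z_t$ at least as profitable as $\beta$ and every later $z_\tau$. Those variables then stay at zero, and a primal answer shows only one new $e_i$. All gains made through $z$ nearly vanish at a single point $y^\circ$, although there are far more than $m$ functions $A_t$.

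We will ensure that $\langle e_i,x_t\rangle=0$ for $i\ge i(t)$. Let $\Psi_t(z,w)$, for $z\in\mathbb R^t$, denote $\Psi$ at $(x_t,y_t)$ with $\beta=0$ and $z_\tau=0$ for $\tau>t$. It involves only $A_1,\dots,A_t$ and the $e_i$ with $i<i(t)$.

For a subspace $W\subset\mathbb R^m$ define the convex function
$$\pi_W(w)=\max\{1+\alpha\operatorname{dist}(w,W),\ \ 2\alpha\operatorname{dist}(w,W)-1\}.$$
Let $w_0$ be at distance $\rho$ from $W$. By the chain rule, every affine function supporting $\pi_W$ at $w_0$ has the form
$$w\mapsto 2\sigma-1+(2-\sigma)\alpha\langle v,w\rangle,\qquad \sigma\in[0,1],\quad v\perp W,\quad \|v\|\le1,\quad w_0-\rho v\in W.\tag{7}$$
Moreover, $\sigma>0$ only if $\pi_W(w_0)\le3$.

**Algorithm 1 (resisting oracle).** Start with $W=\{0\}$, $U_0=0$ and $Z_0=\mathbb R^0$. On receiving query $t$, do the following.

1. If $b$ divides $t-1$, replace $W$ by $W+\operatorname{span}\{U_{t-1}\}$.
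2. Take a saddle point $(z',w_t)$, over $(Z_{t-1}\times\mathbb R_+)\times\mathbb R^m$, of $\Psi_t$ with $\pi_W$ in place of $A_t$. Put $s_t=z'_t$. By the optimality of $w_t$, there is a supporting function (7) at $w_t$, with parameters $\sigma_t,v_t$, such that
$$\Lambda(y_t-w_t)=\sum_{\tau<t}z'_\tau\nabla A_\tau+s_t(2-\sigma_t)\alpha v_t.\tag{8}$$
3. Let $C_t=\{\tau<t:\langle v_\tau,v_t\rangle>1/2\}$. If $|C_t|>m/8$, replace $W$ by $W+\operatorname{span}\{v_t\}$ and return to step 2. Otherwise put $W_t=W$ and $\pi_t=\pi_W(w_t)$.
4. Take an orthonormal basis $q_1,\dots,q_p$ of the subspace orthogonal to $W_t$, $U_{t-1}$, $v_t$ and all $v_\tau$ with $\tau\in C_t$. Put $u_t=p^{-1/2}\sum_j\pm q_j$ with independent fair signs, and $U_t=U_{t-1}+u_t$.
5. Define $A_t(w)=2\sigma_t-1+(2-\sigma_t)\alpha\langle v_t,w\rangle-\sigma_t\langle u_t,w\rangle$.
6. Take a saddle point $(z^t,\tilde w_t)$ of $\Psi_t$ over $(Z_{t-1}\times\mathbb R_+)\times\mathbb R^m$. Let $Z_t$ be the convex hull of $Z_{t-1}\times\{0\}$ and $z^t$.
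7. If query $t$ ends its stage, choose a unit vector $e_{i(t)}$ orthogonal to the earlier $e_i$ and to $x_1,\dots,x_t$.
8. Answer a dual query with $\Psi_t(z^t,\tilde w_t)$ and $\Lambda(\tilde w_t-y_t)$. Answer a primal query with $-\sum_{i\le i(t)}\nu_ie_i$, where $\nu$ is evaluated at $x_t$, $z^t$ and $\beta=0$.

After the method outputs $\hat x$, complete the orthonormal system with vectors $e_i$ orthogonal to all the $x_t$ and to $\hat x$.

The procedure is well defined. The saddle points exist because both functions are continuous, convex and coercive in $z$, and strongly concave in $w$.

It remains to check that step 4 has enough dimensions. Step 1 adds at most $T/b\le m/8$ dimensions to $W$. The directions added in step 3, once normalized, are orthonormal. Each has inner product above $1/2$ with more than $m/8$ of the vectors $v_\tau$. By Bessel's inequality a given $v_\tau$ is counted fewer than four times. So step 3 adds at most $32T/m\le m/8$ dimensions, by (5). Hence $p\ge m-3m/8-2\ge m/2$.

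Since $w_t\in W_t+\operatorname{span}\{v_t\}$, we have $u_t\perp w_t$. Therefore
$$A_t(w_t)=\pi_t\ge1,\qquad \|\nabla A_t\|\le2\alpha+1\le2.\tag{9}$$

**Lemma 1.** *For every $t$ we have $\sigma_tz^t_t\le4$. With $\nu$ evaluated at $x_t$, $z^t$ and $\beta=0$,*
$$\sum_ia_{it}\nu_i+\frac{\nu_{i(t)}}k\ \ge\ \pi_t+2\|\tilde w_t-w_t\| .$$

The next lemma is the central one. The random signs serve only to show that a good run of Algorithm 1 exists.

**Lemma 2.** *For some choice of the signs, both of the following hold.*

*(a) $A_\tau(w_t)\le\pi_t$ whenever $t<\tau$.*

*(b) The point $y^\circ=3U_T$ has $\|y^\circ\|^2=9T$, and $\sum_tz_tA_t(y^\circ)\le432\,\ell^3T/m$ for all $z\in Z_T$.*

**Lemma 3.** *For this choice, the function (6) satisfies (A1) and (A2) with $L=1$ and $L_{yy}=\Lambda$. The answers of Algorithm 1 are its true values and gradients.*

*Proof of Theorem 1.* Define the $\mu_x$-strongly convex function
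$$f_0(x)=\frac{\mu_x}2\|x\|^2+\min_{\beta\ge0}\Big\{\frac12\sum_{i=1}^{2n}(2\beta-\langle e_i,x\rangle)_+^2-\beta\Big\}.$$
Its minimizer is $x^\circ=\frac{\kappa_x}{4n}\sum_{i=1}^{2n}e_i$, since the optimality conditions hold there with $2\beta=(\kappa_x+1)/(4n)$. Note that $\mu_x\|x^\circ\|^2=D$.

Taking $z=0$ in (6) gives
$$S(x,y)\le f_0(x)-\frac{\mu_y}2\|y\|^2.\tag{10}$$
In the other direction, take $w=y=y^\circ$ and use that each $\nu_i$ is nondecreasing in $z$. Lemma 2(b) and $\Lambda\le16T/N$ give $S(x,y^\circ)\ge f_0(x)-H$, where
$$H=\frac{432\,\ell^3T}m+\frac{72\,T^2}{N\kappa_y}.$$
Thus $f_0-H\le f\le f_0$. Since (3) fails, a small enough $c$ gives $H\le\kappa_x/(4800N)=D/200$.

Strong convexity and (10) now yield
$$\frac{\mu_x}2\|x_*-x^\circ\|^2\le f_0(x_*)-f_0(x^\circ)\le H,\qquad \frac{\mu_y}2\|y_*\|^2\le f_0(x_*)-f(x_*)\le H .$$
So $\|x_*-x^\circ\|\le\|x^\circ\|/10$ and $\mu_x\|x_*\|^2+\mu_y\|y_*\|^2\le1.22D\le R^2$, which is (A3).

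By Lemma 3 the method outputs $\hat x$ on this problem. As $\hat x\perp e_{n+1},\dots,e_{2n}$, we have $\|\hat x-x^\circ\|^2\ge\|x^\circ\|^2/2$. Hence
$$\mu_x\|\hat x-x_*\|^2\ge(2^{-1/2}-0.1)^2D>0.36D>R^2/4 ,$$
and the output is not an $\varepsilon$-solution. ∎

### 4.2. The upper bound

We return to arbitrary $L,L_{yy},R$. The method keeps a lower and an upper model of $f$: for all $x'$,
$$\underline f+\frac{\mu_x}2\|x'-\underline x\|^2\ \le\ f(x')\ \le\ \bar f+2L\|x'-\bar x\|^2.\tag{11}$$
Their gap is $\Delta=\bar f-\underline f\ge0$. Put $\theta=1/(2N)$ and $\gamma=2\kappa_x/N$. Call $y$ a *$\delta$-response* to $x$ if $S(x,y)\ge f(x)-\delta$.

**Lemma 4.** *Let $\xi=\nabla_xS(x,y)$.*

*(a) Suppose that (11) holds and $\gamma(x-\bar x)=(1-\theta)(\underline x-x)$. Then for any $y$ the left inequality of (11) also holds with*
$$\underline x^+=(1-\theta)\underline x+\theta\Big(x-\frac{\xi}{\mu_x}\Big),\qquad \underline f^+=(1-\theta)\underline f+\theta\big[\bar f-(1+\gamma)(\bar f-S(x,y))\big].$$

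*(b) If $y$ is a $\delta$-response to $x$, then $\|\xi-\nabla f(x)\|^2\le4L\delta$, and the right inequality of (11) holds with*
$$\bar x=x-\frac{\xi}{4L},\qquad \bar f=S(x,y)+2\delta-\frac{\|\xi\|^2}{8L}.$$

Part (b) is the inexact-oracle inequality of [13] and [2, Lemma 2], stated under (A2). The point of part (a) is that $\underline f^+$ does not depend on $\xi$. A dual query therefore tells us in advance whether a primal query at the same point is worth making.

We also use a standard cutting-plane fact. Let $Y$ be a ball and start with $G=Y$. A *cut* is an affine function
$$\varphi_j(y)=S(x_j,y_j)+\langle\nabla_yS(x_j,y_j),y-y_j\rangle,$$
where $y_j$ is the center of gravity of $G$. After a cut, $G$ is intersected with $\{\varphi_j\ge\varphi_j(y_j)\}$. Call a nonempty list of cuts *complete* if
$$\max_{y\in Y}\min_j\varphi_j(y)\le\max_jS(x_j,y_j)+\delta.\tag{12}$$

If each cut varies by at most $V\ge2\delta$ on $Y$, the list is complete after $O(m\ln(V/\delta))$ cuts. Indeed, a constant cut completes it at once. Every other cut multiplies the volume of $G$ by at most $1-1/e$ [14]. So after that many cuts $G$ cannot contain the copy of $Y$ shrunk by the factor $\delta/V$ about the maximizer in (12). A point of this copy satisfies $\varphi_j<\varphi_j(y_j)$ for some $j$, and (12) follows.

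If all $x_j$ equal $x$ and $y^*(x)\in Y$, the best $y_j$ of a complete list is a $\delta$-response to $x$. This is how responses are computed below.

Set
$$\varepsilon'=\frac{\varepsilon R^2}{10\kappa_x\kappa_y},\qquad \delta=\frac{\varepsilon'}{12(1+\gamma)},\qquad Y=\Big\{y:\|y\|\le 6\kappa_x^{3/2}\kappa_y^{1/2}\frac R{\sqrt{\mu_y}}\Big\}.$$

**Algorithm 2.**

1. Compute a $\delta$-response $y$ to $0$ and query $\xi=\nabla_xS(0,y)$. Define the upper model by Lemma 4(b). Put $\underline x=-\xi/\mu_x$ and $\underline f=S(0,y)-\|\xi\|^2/(2\mu_x)$.
2. Start a *sweep*: put $G=Y$ and empty the list of cuts.
3. Let $x$ be as in Lemma 4(a) and let $y$ be the center of gravity of $G$. Make a dual query at $(x,y)$.
   - If $S(x,y)\ge\bar f-\frac{\Delta}{2(1+\gamma)}$, make a primal query there and update the lower model by Lemma 4(a).
   - Otherwise add the cut at $(x,y)$.
4. If the list is not complete, return to step 3. Otherwise choose convex weights $\omega_j$ that minimize $\max_Y\sum_j\omega_j\varphi_j$. Compute a $\delta$-response to $x''=\sum_j\omega_jx_j$, make one primal query, and replace the upper model by Lemma 4(b). Go to step 2.

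As soon as $\Delta\le\varepsilon'$, stop and output $\bar x$ together with a $\delta$-response to it.

*Proof of Theorem 2.* The initial lower model is valid by strong convexity of $S(\cdot,y)$. In step 1,
$$\|\xi\|\le2L\|x_*\|+2\sqrt{L\delta}\le4LR/\sqrt{\mu_x},$$
so the initial gap is at most $\Delta_0=10\kappa_x^2R^2$.

As long as $\Delta\le\Delta_0$, (11) places $\underline x$ and $\bar x$ within $5\kappa_xR/\sqrt{\mu_x}$ of $x_*$. The same then holds for every queried $x$. The map $y^*(\cdot)$ is $(L_{xy}/\mu_y)$-Lipschitz, so $y^*(x)\in Y$ at all these points. By (A1) we may take $V=O(\kappa_x^3\kappa_y^2R^2)$. Each list is therefore complete after $O(m\lambda)$ cuts.

An update of the lower model gives
$$\Delta^+=(1-\theta)\Delta+\theta(1+\gamma)(\bar f-S(x,y))\le(1-\theta/2)\Delta .$$

During a sweep $\bar f$ is fixed and $\Delta$ does not increase. By concavity in $y$ we have $S(x_j,\cdot)\le\varphi_j$. Convexity in $x$, the minimax theorem and (12) then give, at the end of the sweep,
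$$f(x'')\le\max_Y\sum_j\omega_j\varphi_j\le\bar f-\frac{\Delta}{2(1+\gamma)}+\delta .$$
The new $\bar f$ is at most $f(x'')+2\delta$. Since $\Delta>\varepsilon'$, step 4 gives $\Delta^+\le\big(1-\frac1{4(1+\gamma)}\big)\Delta$.

Hence there are $O(N\lambda)$ updates of the lower model and $O(\lambda\kappa_x/N)$ sweeps. An update costs one query of each kind. Apart from its updates, a sweep costs one primal query and $O(m\lambda)$ dual queries. As $\kappa_x/N\le N$, the stated counts follow.

At the end, $\mu_x\|\bar x-x_*\|^2\le2\varepsilon'$ and $\mu_y\|\hat y-y^*(\bar x)\|^2\le2\delta$. Also $\mu_y\|y^*(\bar x)-y_*\|^2\le2\kappa_x\kappa_y\varepsilon'$. The total error is at most $10\kappa_x\kappa_y\varepsilon'=\varepsilon R^2$. ∎

**Remark 1.** Lemma 4 also recovers bound 1) of Section 3. Take $N=\sqrt{\kappa_x}$ and compute all responses by the accelerated method, at a cost of $\tilde O(\sqrt{\kappa_y})$ dual queries each. In step 3 let $y$ be a $\delta$-response to $x$. If the test fails, apply Lemma 4(b) at $(x,y)$ instead of cutting. Every step then multiplies $\Delta$ by $1-\Omega(\kappa_x^{-1/2})$.

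*Proof of the Corollary.* By bound 4) and $m\ge\sqrt{\kappa_x}$, every attainable pair has $m\kappa_x/N_x=O(m\sqrt{\kappa_x})=O(m^2)$. So the third term of (3) can be dropped, up to logarithms. This gives the lower bound in (b). The upper bound is the better of Theorem 2 and bound 1).

If also $m\le\sqrt{\kappa_y}$, the first term of (3) can be dropped in the same way. Together with bound 4), this shows that (4) is necessary.

Conversely, let (4) hold. If $N_y\ge N_x$, use Theorem 2 with $N=\min\{N_x,\kappa_x\}$; then $N\le N_y$ and $m\kappa_x/N\le2N_y$. If $N_y<N_x$, then $N_x\ge m$ and $2N_x^2\ge m\kappa_x$, so bound 3) applies. ∎

## 5. Conclusion

For deterministic methods, a smooth primal function and $\sqrt{\kappa_x}\le m\le\sqrt{\kappa_y}$, the joint complexity in primal and dual gradients is given by (4), up to logarithms. The nested scheme with an inner cutting-plane method lies at one end of the optimal trade-off, and the method of [7] lies at the other. Algorithm 2 covers the part between them.

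Three questions remain open here.

- For $m\ll\sqrt{\kappa_x}$ our lower bound stops at about $m^2$, because step 3 of Algorithm 1 may spend one dimension on every $m/8$ queries. We do not know whether (4) continues to hold.
- The oracle chooses directions exactly orthogonal to past queries, so the proof does not cover randomized methods.
- Theorem 2 relies on (A2). Without it the attainable region may be smaller.

## 6. Appendix

### 6.1. Proof of Lemma 1

Write $s=s_t$, $z=z^t$ and $\Delta w=\tilde w_t-w_t$. Let $\nu'$ and $\nu$ correspond to $z'$ and $z$. Let $P'$ and $P$ be the gradients of $\frac12\sum_i\nu_i^2$ at $z'$ and $z$, so that $P_\tau=\sum_ia_{i\tau}\nu_i$. Put $A(w)=(A_1(w),\dots,A_t(w))$.

By (9), $z'$ minimizes $\Psi_t(\cdot,w_t)$ on $Z_{t-1}\times\mathbb R_+$. The point $z$ minimizes $\Psi_t(\cdot,\tilde w_t)$ on the same set. Add the two optimality conditions and use $(a_+-a'_+)(a-a')\ge(a_+-a'_+)^2$:
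$$\|\nu-\nu'\|^2\le\langle P-P',z-z'\rangle\le\langle A(\tilde w_t)-A(w_t),z-z'\rangle=\Big\langle\sum_{\tau\le t}(z_\tau-z'_\tau)\nabla A_\tau,\ \Delta w\Big\rangle .$$
The optimality of $\tilde w_t$ gives $\sum_\tau z_\tau\nabla A_\tau=\Lambda(y_t-\tilde w_t)$. By (8), $\sum_\tau z'_\tau\nabla A_\tau=\Lambda(y_t-w_t)-s\sigma_tu_t$. Hence
$$\|\nu-\nu'\|^2+\Lambda\|\Delta w\|^2\le s\|\Delta w\| .$$
It follows that $\|\Delta w\|\le s/\Lambda$ and $\|\nu-\nu'\|\le s/2$.

Since $\langle e_{i(t)},x_t\rangle=0$ and $a_{i(t),t}\ge1$, we have $\nu'_{i(t)}\ge s$ and $\nu_{i(t)}\ge z_t$. Thus
$$\frac{\nu_{i(t)}}k\ge\frac s{2k}=\frac{4s}\Lambda\ge4\|\Delta w\| .$$
The variable $z_t$ has no upper bound, so $P_t\ge A_t(\tilde w_t)\ge\pi_t-2\|\Delta w\|$ by (9). Adding these two estimates proves the displayed inequality of the lemma.

It remains to bound $\sigma_tz_t$. If $s>0$, then $s\le\nu'_{i(t)}\le P'_t=\pi_t$. If $z_t>0$, then
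$$z_t\le\nu_{i(t)}\le P_t=A_t(\tilde w_t)\le\pi_t+2s/\Lambda\le\tfrac54\pi_t .$$
Finally, $\sigma_t>0$ implies $\pi_t\le3$. So $\sigma_tz_t\le4$. ∎

### 6.2. Proof of Lemma 2

**A good choice of signs.** The probability space is finite. Since $p\ge m/2$ and $\cosh a\le e^{a^2/2}$, conditionally on the past we have $\mathbb E\exp\langle a,u_t\rangle\le\exp(\|a\|^2/m)$. Suppose each vector $a_t$ is determined before $u_t$ is drawn and $\sum_t\|a_t\|^2\le B$. The Chernoff bound gives
$$\mathbb P\Big(\sum_t\langle a_t,u_t\rangle>2\sqrt{B\chi/m}\Big)\le e^{-\chi}\qquad(\chi>0).\tag{13}$$

Call $(I,I')$ a *pair* if $I$ and $I'$ are the left and right halves of a dyadic interval of integers, intersected with $\{1,\dots,T\}$, and $I'\neq\emptyset$. For any $t<\tau$ there is exactly one pair with $t\in I$ and $\tau\in I'$. Each index belongs to at most $\lceil\log_2T\rceil\le\ell/2$ pairs.

Extend each $z^t$ by zeros to $\mathbb R^T$. For $z\in Z_T$ put
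$$\zeta_t=\sigma_tz_t/4,\qquad h_I(z)=\sum_{t\in I}\zeta_tu_t,\qquad M_I(z)=\sum_{t\in I}\zeta_t .$$
Consider the following events.

- (E1) $-\langle v_t,u_\tau\rangle\le\eta$ for all $t<\tau$.
- (E2) $\langle v_t,u_t+\dots+u_T\rangle\le\eta\sqrt T$ for all $t$.
- (E3) $-\langle h_I(z^t),\sum_{\tau\in I'}u_\tau\rangle\le\eta\sqrt{|I'|}\,\|h_I(z^t)\|$ for all pairs $(I,I')$ and all $t\in I$.
- (E4) $\|\sum_{t\in J}u_t\|\le6\sqrt{|J|}+2\eta|J|$ for all $J\subset\{1,\dots,T\}$.

Events (E1)–(E3) consist of at most $3m^4$ inequalities. By (13) with $\chi=\ell$, each fails with probability at most $m^{-6}$. For (E3) we use that $h_I(z^t)$ is determined before any $u_\tau$ with $\tau\in I'$ is drawn.

For (E4) take a $\frac12$-net of the unit sphere with at most $5^m$ points. Apply (13) with $\chi=2m+|J|\ell$ to each net point and each nonempty $J$. Outside an event of probability at most $5^me^{-2m}\sum_{j\ge1}(Tm^{-6})^j\le2m^{-4}$,
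$$\Big\|\sum_{t\in J}u_t\Big\|\le4\sqrt{2|J|+|J|^2\ell/m}\le6\sqrt{|J|}+2\eta|J| .$$
So some choice of signs satisfies (E1)–(E4). Fix it.

**Part (a).** Let $t<\tau$ and $\rho=\operatorname{dist}(w_t,W_t)$. We have $w_t-\rho v_t\in W_t$, and both $v_\tau$ and $u_\tau$ are orthogonal to $W_t$. Thus
$$A_\tau(w_t)=\sigma_\tau\big[1+\rho\big(\alpha\langle v_\tau,v_t\rangle-\langle u_\tau,v_t\rangle\big)\big]+(1-\sigma_\tau)\big[2\alpha\rho\langle v_\tau,v_t\rangle-1\big].$$
If $t\in C_\tau$, then $\langle u_\tau,v_t\rangle=0$. Otherwise (E1) gives $\alpha\langle v_\tau,v_t\rangle-\langle u_\tau,v_t\rangle\le\alpha/2+\eta=\alpha$. In both cases the first bracket is at most $1+\alpha\rho$. The second is at most $2\alpha\rho-1$. Hence $A_\tau(w_t)\le\pi_t$.

**Part (b).** Since $u_t\perp U_{t-1}$ and $\|u_t\|=1$, we have $\|U_T\|^2=T$.

We first bound each $A_t(y^\circ)$. Let $t'$ be the largest multiple of $b$ with $t'\le t-1$. Then $U_{t'}\in W_t$, so $v_t\perp U_{t'}$. There are $j\le8T/m$ indices strictly between $t'$ and $t$. By (5), $\sqrt j\le\eta\sqrt T/4$ and $2\eta\sqrt j\le1$. Now (E4) and (E2) give
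$$\langle v_t,U_T\rangle\le7\sqrt j+\eta\sqrt T\le3\eta\sqrt T .$$
Therefore $\alpha\langle v_t,y^\circ\rangle\le72\ell\sqrt T/m\le1/2$. Using $\langle u_t,U_T\rangle=1+\sum_{\tau>t}\langle u_t,u_\tau\rangle$, we get
$$A_t(y^\circ)\le-3\sigma_t\Big(\frac12+\sum_{\tau>t}\langle u_t,u_\tau\rangle\Big).$$
For $z\in Z_T$ it follows that
$$\sum_tz_tA_t(y^\circ)\le12\Big[-\frac12\sum_t\zeta_t-\sum_{(I,I')}\Big\langle h_I(z),\sum_{\tau\in I'}u_\tau\Big\rangle\Big].\tag{14}$$

Next we use the structure of $Z_T$. Since $Z_t\subset Z_{t-1}\times\mathbb R_+$ for every $t$,
$$(z_1,\dots,z_t)\in Z_t\qquad\text{for all }z\in Z_T.\tag{15}$$
So for any interval $I$, the restriction of $z$ to $I$ is a convex combination of $0$ and the restrictions of the $z^t$ with $t\in I$. Taking $I=\{t\}$ and using Lemma 1, we see that $\zeta_t\in[0,1]$.

Write $\zeta_t=\int_0^1\mathbf 1[\zeta_t>a]\,da$, and apply (E4) and Jensen's inequality. This gives $\|h_I\|\le6\sqrt{M_I}+2\eta M_I$. For $z=z^t$ with $t\in I$, event (E3) then yields
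$$-\Big\langle h_I(z),\sum_{\tau\in I'}u_\tau\Big\rangle\le6\eta\sqrt{|I'|M_I(z)}+2\eta^2\sqrt T\,M_I(z)\le\frac{M_I(z)}\ell+18\,\ell\eta^2|I'| .\tag{16}$$
The last step uses $6\eta\sqrt{|I'|M}\le M/(2\ell)+18\ell\eta^2|I'|$, together with $2\eta^2\sqrt T\le1/(2\ell)$ from (5).

The two outer expressions in (16) are affine in the restriction of $z$ to $I$, and the inequality between them also holds at $0$. It therefore holds for every $z\in Z_T$. Summing over the pairs gives at most $\frac12\sum_t\zeta_t+9\ell^2\eta^2T$. By (14),
$$\sum_tz_tA_t(y^\circ)\le108\,\ell^2\eta^2T=432\,\ell^3T/m .\qquad∎$$

### 6.3. Proof of Lemma 3

**The function belongs to the class.** Put $Ex=(\langle e_i,x\rangle)_{i\le2n}$ and $\Gamma(z)=\sum_tz_t\nabla A_t$. Maximize over $w$ in (6) and use $a_+^2=\min_{a'\ge a}a'^2$. This gives
$$F(x,y)=\min\Big\{\frac12\|p-Ex\|^2-\beta-\sum_tz_tA_t(y)+\frac{\|\Gamma(z)\|^2}{2\Lambda}\Big\}.\tag{17}$$
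The minimum is over $z\in Z_T$, $\beta\ge0$ and $p\in\mathbb R^{2n}$ with $p_i\ge2\beta+\sum_ta_{it}z_t$. The expression is jointly convex in $(x,p,z,\beta)$ and affine in $y$. So $F$ is convex–concave.

Completing the square, we get
$$F(x,y)=\mathcal M(Ex,\sqrt\Lambda\,y)-\frac\Lambda2\|y\|^2.$$
Here $\mathcal M$ is the Moreau envelope, with parameter $1$, of a proper polyhedral convex function of $(p,q)$. That function is the minimum of $-\beta-\sum_tz_tA_t(0)$ over the feasible $(z,\beta)$ with $\Gamma(z)=\sqrt\Lambda\,q$.

Both $\nabla\mathcal M$ and $\mathrm{Id}-\nabla\mathcal M$ are nonexpansive. The gradient $\nabla_xF$ is $E^\top$ applied to the first block of $\nabla\mathcal M$. The gradient $\nabla_yF$ is $-\sqrt\Lambda$ times the second block of $\mathrm{Id}-\nabla\mathcal M$. This gives (A1) with $L=1$, $L_{xy}=\sqrt\Lambda$ and $L_{yy}=\Lambda$.

Since $\|E\|\le1$, formula (17) shows that $\frac12\|x\|^2-F(x,y)$ is a supremum of functions jointly convex in $(x,y)$. Add $\frac{\mu_y}2\|y\|^2$ and minimize over $y$. We find that $\frac12\|x\|^2-g(x)$ is convex. As $g$ is convex too, its gradient is $1$-Lipschitz, which is (A2).

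**The answers are correct.** Fix $t$. We claim that $z=z^t$, $\beta=0$, $w=\tilde w_t$ is a saddle point of the full function $\Psi$ at $(x_t,y_t)$. Optimality in $w$ is inherited from $\Psi_t$.

At this point $\nu_i=0$ for $i>i(t)$. For $\tau>t$ we have $a_{i\tau}=a_{it}=2$ when $i<i(t)$, and $2\ge a_{i(t),\tau}\ge a_{i(t),t}+1/k$. By Lemma 1, Lemma 2(a) and (9),
$$\frac{\partial\Psi}{\partial z_\tau}=\sum_ia_{i\tau}\nu_i-A_\tau(\tilde w_t)\ge\pi_t+2\|\tilde w_t-w_t\|-A_\tau(\tilde w_t)\ge\pi_t-A_\tau(w_t)\ge0 .$$
Likewise, since $2\ge a_{i(t),t}+1/k$,
$$\frac{\partial\Psi}{\partial\beta}=2\sum_i\nu_i-1\ge\pi_t-1\ge0 .$$

Now take any feasible $(z,\beta)$. By (15), its first $t$ coordinates lie in $Z_{t-1}\times\mathbb R_+$, where $z^t$ is optimal. Its remaining coordinates, and $\beta$, are nonnegative. So the derivative of $\Psi$ from $(z^t,0)$ toward $(z,\beta)$ is nonnegative. By convexity the claim follows, and $F(x_t,y_t)=\Psi_t(z^t,\tilde w_t)$.

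With $z=z^t$ and $\beta=0$ fixed, $\max_w\Psi$ is a differentiable function of $(x,y)$. It majorizes $F$ and equals $F$ at $(x_t,y_t)$. The two gradients therefore agree there:
$$\nabla_xF(x_t,y_t)=-\sum_{i\le i(t)}\nu_ie_i,\qquad \nabla_yF(x_t,y_t)=\Lambda(\tilde w_t-y_t).\qquad∎$$

## Appendix, continued

### 6.4. Proof of Lemma 4

Write $S=S(x,y)$. By strong convexity of $S(\cdot,y)$, for all $x'$,
$$f(x')\ge S+\langle\xi,x'-x\rangle+\frac{\mu_x}2\|x'-x\|^2.\tag{18}$$

**Part (a).** Drop the quadratic term in (18) and compare with the upper model at $x'=\bar x+\xi/(4L)$. This gives
$$\langle\xi,x-\bar x\rangle\ge S-\bar f+\frac{\|\xi\|^2}{8L}.\tag{19}$$
Average the old lower model and (18) with weights $1-\theta$ and $\theta$. The result is a minorant of $f$ with Hessian $\mu_xI$ and minimizer $\underline x^+$. Its minimum value is
$$(1-\theta)\underline f+\theta\Big(S-\frac{\|\xi\|^2}{2\mu_x}\Big)+\theta(1-\theta)\frac{\mu_x}2\Big\|\underline x-x+\frac\xi{\mu_x}\Big\|^2 .$$
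Expand the square, drop the term with $\|\underline x-x\|^2$, and use $(1-\theta)(\underline x-x)=\gamma(x-\bar x)$. The value is at least
$$(1-\theta)\underline f+\theta S-\frac{\theta^2\|\xi\|^2}{2\mu_x}+\theta\gamma\langle\xi,x-\bar x\rangle .$$
Now substitute (19). The terms with $\|\xi\|^2$ cancel because $\gamma=4\theta L/\mu_x$, and what remains is $\underline f^+$.

**Part (b).** By (A2) and $\mu_x\le L$, the gradient of $f$ is $2L$-Lipschitz. Put $\xi'=\xi-\nabla f(x)$. Comparing (18) with the smoothness inequality for $f$ at $x$ gives
$$\langle\xi',q\rangle\le\delta+L\|q\|^2\qquad\text{for every }q\in\mathbb R^d.$$
Taking $q=\xi'/(2L)$ gives $\|\xi'\|^2\le4L\delta$. Taking $q=x-x'$ gives
$$f(x')\le f(x)+\langle\xi-\xi',x'-x\rangle+L\|x'-x\|^2\le S+2\delta+\langle\xi,x'-x\rangle+2L\|x'-x\|^2 .$$
Completing the square yields the stated upper model. ∎
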